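\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}
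\title{Moment matching is optimal for Lipschitz symmetric properties\\ of several quantum states at fixed accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the number of copies needed to estimate any Lipschitz property of $k$ unknown quantum states that is invariant under a common change of basis, for fixed $k$ and fixed accuracy $\eps$. Call two tuples of states \emph{$n$-matched} if, for every $\ell$, the traces of corresponding products of length $\ell$ differ by at most $n^{-\ell/2}$. The least error achievable with entangled measurements on $n$ copies is the largest change of the property between $n$-matched tuples. This holds up to a factor in $n$ depending only on $k$ and $\eps$, a factor $2$ and an additive $\eps$ in the error, and a factor $1+\eps$ in the dimension. One algorithm, which is not told the property, attains the bound for all properties at once. The states need not commute or have low rank. The same results hold for bipartite states whose first factor has dimension $k$.

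The lower bound rests on a positivity lemma: on $n$ copies, maximally mixed noise of dimension $O(\sqrt n)$ contains a constant fraction of infinite-dimensional noise. The upper bound extends the Efron--Stein analysis of Bakshi, Singh, and Tan to noncommutative moments, and it needs no projector onto the large eigenvalues.
\end{abstract}

\section{Introduction}

Many quantities attached to quantum states do not change when every state is rotated by the same unitary. For one state, these are the functions of its spectrum. For several states, they include the trace distance, the fidelity, the Holevo information, and the error with which a channel can convert the states into prescribed ones. Such quantities depend on the relative position of the eigenbases as well as on the spectra. Following Lowe and Tan~\cite{LT26}, we call them \emph{symmetric properties}.

At constant accuracy, tomography estimates all Lipschitz symmetric properties from $O(d^2)$ copies~\cite{OW16,HHJ17}. Recent work showed that the spectrum is cheaper~\cite{PTTW26,PSTW26}, though only slightly~\cite{FOW26,LJ26,Wan26}, and the optimal cost is now known for a few properties (Table~\ref{tab:prior}). Each of these results uses an estimator designed for one task. Wang's master theorem~\cite{Wan26} supplies lower bounds for trace functionals of one state. Bakshi, Singh, and Tan~\cite{BST26} ask how far their moment matching method extends, both to other symmetric properties and to quantities that involve more than one eigenbasis.

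\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Property} & \textbf{Upper bound} & \textbf{Lower bound}\\ \hline
Spectrum of one state & $O(d^2/\log^4d)$ \cite{BST26} & $\Omega(d^2/\log^4d)$ \cite{Wan26}\\
Entropy of one state & $O(d^2/\log^4d)$ \cite{CGW26a} & $\Omega(d^2/\log^4d)$ \cite{Wan26}\\
Trace distance of two states & $O(d^2/\log^4d)$ \cite{CGW26b} & $\Omega(d^2/\log^4d)$ \cite{Wan26}\\
Any Lipschitz symmetric property, rank $r$ & $O(r^2)$ \cite{LT26} & depends on the property\\ \hline
\end{tabular}
\caption{Prior copy complexity bounds at small constant accuracy, with entangled measurements.}
\label{tab:prior}
\end{table}

For classical distributions there is a general theory. Valiant's canonical tester~\cite{Val11}, the duality of Valiant and Valiant~\cite{VV11}, and profile maximum likelihood~\cite{ADOS17} are each optimal or nearly optimal for a large class of symmetric properties. They all process one sufficient statistic, the fingerprint of the sample. For one quantum state, the Young diagram plays this role. For two or more states, the invariant observables do not commute, so different properties might call for incompatible measurements. This leads to our question:

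\begin{quote}\centering
\emph{What can be learned about several quantum states, up to a common change of basis,\\ from $n$ copies, and does one algorithm learn all of it?}
\end{quote}

\subsection{Our results}

We consider states $\rho$ on $A\otimes B$, where $A=\C^k$ is fixed and $B$ has no preferred basis. The \emph{dimension} of $\rho$ means $\dim B$, and $\cD_d$ is the set of states of dimension at most $d$. A tuple of states on $B$ is represented by $\frac1k\sum_a|a\rangle\langle a|\otimes\rho_a$. Copies of this state and copies of the $\rho_a$ are interchangeable up to a factor $O(k)$. Define
\[
\Delta(\rho,\sigma)=\inf_{V,W}\|V\rho V^*-W\sigma W^*\|_1,
\]
where $V,W$ are isometries from the $B$ factors into a common space. A \emph{Lipschitz symmetric property} is a map $f$ from states to a metric space with $\dist(f(\rho),f(\sigma))\le\Delta(\rho,\sigma)$. Let $\err_f(n,d)$ be the infimum of the errors that a measurement on $n$ copies can guarantee, with probability $2/3$, for every $\rho\in\cD_d$.

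\begin{definition}[Matched states]
Write $\rho=\sum_{a,b}|a\rangle\langle b|\otimes\rho_{ab}$. For a nonempty word $w=(a_1b_1)\cdots(a_\ell b_\ell)$ of length $|w|=\ell$, the \emph{moment} of $\rho$ is
\[
\tau_\rho(w)=\tr(\rho_{a_1b_1}\cdots\rho_{a_\ell b_\ell}).
\]
States $\rho,\sigma$ are \emph{$n$-matched} if $|\tau_\rho(w)-\tau_\sigma(w)|\le n^{-|w|/2}$ for all $w$. Let $\gap_f(n,d)$ be the supremum of $\dist(f(\rho),f(\sigma))$ over $n$-matched pairs in $\cD_d$.
\end{definition}

For a tuple, the nonzero moments are the Bargmann invariants $\tr(\rho_{a_1}\cdots\rho_{a_\ell})$ scaled by $k^{-\ell}$. The scaling amounts to a factor $k^2$ in $n$. Our first theorem says that the statistical quantity $\err_f$ is determined by $\gap_f$, which involves no measurements or probability.

\begin{theorem}[Characterization]\label{thm:char}
For every $k\ge1$ and $0<\eps<1$ there is a constant $C$ such that, for every Lipschitz symmetric property $f$ and all $n,d\ge1$,
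\begin{align*}
\err_f(Cn,d)&\le\gap_f(n,(1+\eps)d)+\eps,\\
\gap_f(Cn,d)&\le2\err_f(n,(1+\eps)d)+\eps.
\end{align*}
\end{theorem}

The algorithm behind the first inequality does not depend on $f$. Formally,

\begin{theorem}[Universal estimator]\label{thm:univ}
For every $k\ge1$ and $0<\eps<1$ there is a constant $C$ with the following property. For all $n,d\ge1$, there is a measurement on $Cn$ copies of $\rho\in\cD_d$ that outputs a state $\widehat\rho\in\cD_d$ such that, with probability at least $0.99$,
\[
\dist(f(\widehat\rho),f(\rho))\le2\err_f(n,(1+\eps)d)+\eps
\]
simultaneously for all Lipschitz symmetric properties $f$.
\end{theorem}

\begin{remark}
Both theorems also hold with all states restricted to tuples (Remark~\ref{rem:tuples}). They extend to uniformly continuous $f$, with $C$ depending on the modulus of continuity. Taking $f$ to be the distance to an invariant set of states covers tolerant testing. The proof gives $C\le\exp(\mathrm{poly}(k/\eps))$, so the bounds of~\cite{BST26,CGW26a,CGW26b} remain stronger for their tasks as $\eps\to0$. We make no claim about running time.

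Symmetry is essential. Without it, each bounded linear functional of $\rho$ costs $O(1)$ copies, while estimating all of them at once is tomography.
\end{remark}

We give three consequences. Specht's theorem~\cite{Spe40}, in its form for tuples, says that matrices with equal traces of words are unitarily equivalent. We obtain a robust version.

\begin{corollary}[Robust Specht theorem]\label{cor:specht}
For every $k$ and $\eps>0$ there is a constant $C$ with the following property. If states $\rho,\sigma$ on $\C^k\otimes\C^d$ satisfy $|\tau_\rho(w)-\tau_\sigma(w)|\le(Cd)^{-|w|}$ for all $w$, then $\|U\rho U^*-\sigma\|_1\le\eps$ for some unitary $U$ on $\C^d$.
\end{corollary}

The next corollary shows that the rate of spectrum estimation is shared by a large class of properties.

\begin{corollary}[Additive properties]\label{cor:additive}
Fix $k$. Let $f$ be a real function on positive semidefinite operators on $A\otimes B$, for all $B$, such that:
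\begin{enumerate}
\item[(a)] $f(x\oplus y)=f(x)+f(y)$, with the sum taken in $B$, and $f(cx)=cf(x)$ for $c\ge0$;
\item[(b)] $f$ is uniformly continuous for $\Delta$ on operators of trace at most one;
\item[(c)] for every $\eta>0$, some noncommutative polynomial $p$ in the blocks $x_{ab}$ satisfies $|f(x)-\tr p(x)|\le\eta\dim B$ whenever $\|x_B\|\le1$.
\end{enumerate}
Then $O_{f,\eps}(d^2/\log^4d)$ copies suffice to estimate $f$ on $\cD_d$ to error $\eps$, for $d\ge2$.
\end{corollary}

The hypotheses hold for the conditional entropy $H(A|B)$, the fidelity of two states, and the value of any fixed game with quantum questions and answers of bounded size (Section~\ref{sec:apps}). The rate cannot be improved for the class, which contains the trace distance. Other properties allow no saving at all.

\begin{corollary}[Conversion to a known target]\label{cor:hard}
There is a constant $k$ such that the following holds for every $0<\gamma<1$ and all sufficiently large $d$. For some known state $\sigma$ of dimension $\lceil d^\gamma\rceil$, estimating
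\[
f_\sigma(\rho)=\min_{\text{channels }\mathcal N}\|(\id_A\otimes\mathcal N)(\rho)-\sigma\|_1
\]
on $\cD_d$ to error $0.1$ requires $\Omega_\gamma(d^2)$ copies.
\end{corollary}

Its proof also shows that, for this $k$, the scale $d^{-|w|}$ in Corollary~\ref{cor:specht} is optimal up to the value of $C$.

\section{Technical overview}

\paragraph{Hiding a moment discrepancy in noise.}
An invariant measurement sees an $n$-copy state only through expectations of permutations, and these are products of moments. Consider maximally mixed noise of infinite dimension. Every nontrivial permutation has expectation zero in it, so the permutations are orthogonal. Perturbing the moments of this noise by $\delta$ therefore has $\chi^2$-divergence about $\exp(\sum_wn^{|w|}|\delta(w)|^2)-1$. This explains the scale $n^{-|w|/2}$.

Moments add under direct sums. If we append a little noise to both $\rho$ and $\sigma$, we can regard their moment discrepancy as a perturbation of the noise alone. The perturbed noise is not a state, but the second moment bound does not need it to be.

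Infinite-dimensional noise would prove nothing about $\cD_d$. The key step, Lemma~\ref{lem:extract}, shows that noise of dimension $O(\sqrt n)$ is as good. After subtracting a tenth of the infinite noise from it, the remainder is still positive on all Young diagrams that occur with appreciable probability.

Second moment calculations against the Plancherel measure appear in~\cite{OW21}, and the Cauchy identity, Wishart matrices and Jucys--Murphy elements appear in the lower bounds of~\cite{LJ26,FOW26}. The bounds in~\cite{FOW26,LJ26,Wan26} construct special random states. Ours applies to an arbitrary matched pair.

\paragraph{Separating large and small eigenvalues.}
Moments of length $\ell$ can be estimated to error $(C/\sqrt n)^\ell$ when the eigenvalues are $O(n^{-1/2})$. As in~\cite{PTTW26,PSTW26,BST26}, we therefore treat large and small eigenvalues separately. The entangled bucketing algorithm of~\cite{PSTW26} would use about $d\sqrt n$ copies to learn a projector at this threshold, which is too many when $n\ll d^2$. We never locate the large eigenspace.

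For the large part, we learn only its unitary orbit. We take a measurement designed for dimension $O(\sqrt n)$ and run it in any dimension, in the spirit of~\cite{LT26}. The small eigenvalues may carry most of the mass, but replacing them by flat noise changes probabilities by a factor that the exponentially small failure probability can absorb.

For the small part, we estimate the moments of $g(\rho_B)\rho g(\rho_B)$, where $g$ is a Chebyshev filter of degree $O(n^{1/4})$. We bound their variances by the Efron--Stein method of~\cite{BST26}. Similar filters were used for the trace distance in~\cite{CGW26b}.

\paragraph{Measuring all moments together.}
The moment observables do not commute. However, we may lose a factor $C^{|w|}$ on the word $w$ at the price of a constant factor in $n$. We therefore measure each observable so coarsely that the disturbances are summable over all words. The algorithm then returns any state consistent with the data.

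\section{Discussion and outlook}

\paragraph{Dependence on the accuracy.}
Our lower bound loses only a polynomial in $k/\eps$. The upper bound loses an exponential, because it searches many scales for a threshold with little nearby mass. Can the constant in Theorem~\ref{thm:univ} be made polynomial?

\paragraph{Efficient reconstruction.}
Our algorithm finds a consistent state by exhaustive search. For which classes of properties can $f(\widehat\rho)$ be computed in time polynomial in $d$?

\paragraph{Two large subsystems.}
If $A$ is also large and has no preferred basis, the invariants are indexed by pairs of permutations, and their number grows faster than exponentially with the degree. We do not know an analogue of Theorem~\ref{thm:char} in this setting.

\section{Preliminaries}

We write $\|X\|$ for the operator norm, $\|X\|_p$ for Schatten norms, and $\|X\|_{(r)}$ for the sum of the $r$ largest singular values. An operator on $B$ acts as the identity on $A$, and direct sums are taken in $B$. We regard every $B$ as a subspace of $\ell^2$ and put $\Delta_r(\rho,\sigma)=\inf_U\|\rho-U\sigma U^*\|_{(r)}$, over unitaries of $\ell^2$. Both $\Delta$ and $\Delta_r$ are pseudometrics on positive semidefinite operators. The constants $C,c>0$ may change from line to line.

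For $\rho\succeq0$ with marginal $\rho_B$, we use the standard facts
\begin{equation}\label{eq:blocks}
\rho\preceq k\,I_A\otimes\rho_B,\qquad \rho_{ab}=\sqrt{\rho_B}\,K_{ab}\sqrt{\rho_B}\ \text{ with }\|K_{ab}\|\le1.
\end{equation}
If $u,v$ are real functions of $\rho_B$, H\"older's inequality gives
\begin{equation}\label{eq:filter-diff}
\|u\rho u-v\rho v\|_1\le\|(u-v)\sqrt{\rho_B}\|_2\,\bigl(\|u\sqrt{\rho_B}\|_2+\|v\sqrt{\rho_B}\|_2\bigr).
\end{equation}

\paragraph{Invariant measurements.}
Let $\cA_n=M_k^{\otimes n}\otimes\C[S_n]$. It acts on $(A\otimes B)^{\otimes n}$, with $\pi\in S_n$ acting by the permutation $R_\pi$ of the $B$ factors. Let $\Pi_N$ be the central projection onto Young diagrams with at most $N$ rows. By Schur--Weyl duality, the operators commuting with $U^{\otimes n}$ for all unitaries $U$ on $\C^d$ form a copy of $\Pi_d\cA_n$. A POVM in $\cA_n$ can be applied in any dimension.

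A \emph{moment sequence} is any function $\tau$ on nonempty words that is invariant under rotation. For $|w|=n$ put $E_w=\bigotimes_i|b_i\rangle\langle a_i|$. Define a linear functional on $\cA_n$ by
\[
\Phi_\tau(E_w\otimes\pi)=\prod_{\text{cycles }c\text{ of }\pi}\tau(w_c),
\]
where $w_c$ lists the letters of $w$ along $c$. We orient the cycles so that $\Phi_\rho:=\Phi_{\tau_\rho}$ satisfies $\Phi_\rho(M)=\tr(M\rho^{\otimes n})$.

For $S\subseteq[n]$, let $\cE_S:\cA_n\to\cA_S\otimes\cA_{S^c}$ delete the permutations that do not preserve $S$. This is a conditional expectation, so it is positive, unital, and a bimodule map. Expanding the product over cycles gives
\begin{equation}\label{eq:conv}
\Phi_{\tau+\tau'}=\sum_{S\subseteq[n]}(\Phi_\tau\otimes\Phi_{\tau'})\circ\cE_S,\qquad\text{and}\qquad\tau_{\rho\oplus\sigma}=\tau_\rho+\tau_\sigma.
\end{equation}
The Littlewood--Richardson rule gives
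\begin{equation}\label{eq:LR}
\Pi_N\preceq\Pi_N^S\otimes\Pi_N^{S^c}\preceq\Pi_{2N}.
\end{equation}
For a state $\rho$, the number of rows is distributed as the longest strictly decreasing subsequence of an i.i.d.\ word (see~\cite{OW21}). A union bound shows that
\begin{equation}\label{eq:rows}
\Phi_\rho(I-\Pi_N)\le\binom n{N+1}\frac1{(N+1)!}\le10^{-10}\qquad\text{if }N\ge10\sqrt n.
\end{equation}

For a state $\kappa$ on $A$, define \emph{infinite noise} $\iota_\kappa$ by $\iota_\kappa(ab)=\kappa_{ab}$ and $\iota_\kappa(w)=0$ for $|w|\ge2$. It is the limit of $\tau_{\kappa\otimes I_q/q}$ as $q\to\infty$, so $\Phi_{\iota_\kappa}$ is a state and satisfies~\eqref{eq:rows}. We write $\iota=\iota_{I/k}$. By the content formula~\cite{Mac95}, the density of $\Phi_{\kappa\otimes I_q/q}$ with respect to $\Phi_{\iota_\kappa}$ is central, and on the diagram $\lambda$ it equals
\begin{equation}\label{eq:content}
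\prod_{(i,j)\in\lambda}\Bigl(1+\frac{j-i}q\Bigr).
\end{equation}

We import three results.

\begin{fact}[Quantum Efron--Stein bound~\cite{GB10,PFMO25}, in the form used in~\cite{BST26}]\label{fact:ES}
Let $F$ be a real polynomial of degree at most $n$ on Hermitian matrices. There is an observable on $n$ copies whose mean is $F(\rho)$ for every state $\rho$. If $F(\rho+H)=\sum_r\tr(T_rH^{\otimes r})$ with each $T_r$ Hermitian and permutation invariant, its variance is at most $\sum_{r\ge1}\binom nr^{-1}\|T_r\sqrt\rho^{\,\otimes r}\|_2^2$.
\end{fact}

\begin{fact}[Quantum union bound~\cite{Gao15}]\label{fact:union}
If projectors $P_1,\dots,P_T$ are measured in sequence on a state $\omega$, all of them accept with probability at least $1-4\sum_i\tr((I-P_i)\omega)$.
\end{fact}

\begin{fact}[Random purification~\cite{TWZ25}]\label{fact:purify}
There is a channel that maps $\sigma^{\otimes n}$, for every state $\sigma$ on $\C^D$, to $\E\,|\psi\rangle\langle\psi|^{\otimes n}$, where $\psi\in\C^D\otimes\C^D$ is a random purification of $\sigma$.
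\end{fact}

\section{Matched states are indistinguishable}

\begin{proposition}[Indistinguishability]\label{prop:lower}
Let $0<\eta<1$, $N=\lceil10\sqrt n\rceil$ and $q=60N$. For a state $\rho$, put
\[
\rho^\eta=(1-\eta)\rho\oplus\eta\,\frac{I_A\otimes I_q}{kq}.
\]
If $\rho$ and $\sigma$ are $(10^5k^3n/\eta^2)$-matched, then $|\Phi_{\rho^\eta}(M)-\Phi_{\sigma^\eta}(M)|\le0.1$ for all $M\in\cA_n$ with $0\preceq M\preceq I$.
\end{proposition}

We first bound perturbations of infinite noise. We then show that finite noise contains infinite noise, and combine the two steps.

\subsection{Perturbing infinite noise}

\begin{lemma}[Second moment bound]\label{lem:chi}
Let $\kappa\succeq pI$ be a state on $A$, with $p>0$. Let $\delta$ be a moment sequence with $\sum_a\delta(aa)=0$, and put $\xi=\sum_w(n/p)^{|w|}|\delta(w)|^2$. Then for all $M\in\cA_n$,
\[
|\Phi_{\iota_\kappa+\delta}(M)-\Phi_{\iota_\kappa}(M)|^2\le(e^\xi-1)\,\Phi_{\iota_\kappa}(M^*M).
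\]
\end{lemma}

\begin{proof}
A change of basis on $A$ does not affect $\xi$, so assume $\kappa$ is diagonal. For the inner product $\Phi_{\iota_\kappa}(X^*Y)$, the elements $E_w\otimes\pi$ are orthogonal with squared norms $\kappa(w)=\prod_i\kappa_{a_ia_i}$. The vector $v$ representing $\Phi_{\iota_\kappa+\delta}$ therefore has
\[
\|v\|^2=\sum_{\pi\in S_n}\prod_{c}z_{|c|},\qquad z_\ell=\sum_{|w|=\ell}\frac{|\iota_\kappa(w)+\delta(w)|^2}{\kappa(w)}.
\]
Put $y_\ell=\sum_{|w|=\ell}|\delta(w)|^2/\kappa(w)$. Then $z_1=1+y_1$, since $\sum_a\delta(aa)=0$, and $z_\ell=y_\ell$ for $\ell\ge2$. Thus $\|v\|^2$ is the sum of $\prod_cy_{|c|}$ over all families of disjoint cycles in $[n]$. Dropping disjointness gives $\|v\|^2\le\exp(\sum_\ell n^\ell y_\ell)\le e^\xi$. Finally $\langle v,I\rangle=1=\|I\|^2$, so $\|v-I\|^2\le e^\xi-1$. Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Finite noise contains infinite noise}

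Call $\tau$ \emph{$N$-positive} if $\Phi_\tau$ is a positive functional on $\Pi_N\cA_n$ for every $n$. By~\eqref{eq:conv} and the first inequality of~\eqref{eq:LR}, sums of $N$-positive sequences are $N$-positive.

\begin{lemma}[Extracting infinite noise]\label{lem:extract}
Let $N\ge1$ and $q=30N$. Let $u$ be the moment sequence of the maximally mixed state on $A\otimes\C^q$. Then $u-\iota/10$ is $N$-positive.
\end{lemma}

\begin{proof}
The functional $\Phi_{u-\iota/10}$ is the normalized trace on $M_k^{\otimes n}$ tensored with the class function $\pi\mapsto q^{-n}\prod_cp_{|c|}$, where
\[
p_1=q-x,\qquad p_\ell=q\quad(\ell\ge2),\qquad x=q/10=3N.
\]
By the Frobenius formula, this class function is $q^{-n}\sum_\lambda s_\lambda(p)\chi^\lambda$. Here $s_\lambda(p)$ is the Schur function evaluated at the power sums $p_\ell$. We must show that $s_\lambda(p)\ge0$ when $\lambda$ has at most $N$ rows.

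\paragraph{An integral formula.}
Let $W=GG^*$, where $G$ is an $N\times q$ standard complex Gaussian matrix. For small $N\times N$ Hermitian $Z$, the Cauchy identity~\cite{Mac95} gives
\[
\E\,e^{\tr Z(W-xI)}=\det(I-Z)^{-q}e^{-x\tr Z}=\sum_\lambda s_\lambda(p)s_\lambda(Z).
\]
The law of $W$ is unitarily invariant, and for Haar random $U$,
\[
\E_U\,e^{\tr(ZUYU^*)}=\sum_{\lambda:\ \le N\text{ rows}}\frac{s_\lambda(Z)s_\lambda(Y)}{\prod_{(i,j)\in\lambda}(N+j-i)}.
\]
Comparing coefficients shows that $s_\lambda(p)$ is a positive multiple of $\E\,s_\lambda(w_1-x,\dots,w_N-x)$. The $w_i>0$ are the unordered eigenvalues of $W$, with density proportional to
\[
\prod_{i<j}(w_i-w_j)^2\prod_iw_i^{29N}e^{-w_i}.
\]

\paragraph{Negative arguments contribute little.}
Put $\psi=s_\lambda(|w_1-x|,\dots,|w_N-x|)$. Schur polynomials have nonnegative coefficients, so
\[
\E\,s_\lambda(w-x)\ge\E\psi-2\sum_i\E[\psi\,\mathbf 1_{w_i<x}].
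\]
Fix all eigenvalues except $w_i$. Its conditional density is proportional to $Q(w)^2w^{29N}e^{-w}$, where $\deg Q=N-1$. We compare $w_i\in[0,x]$ with $w_i\in[2x,3x]$.

The value of $\psi$ anywhere on the first interval is at most its value anywhere on the second. The weight $w^{29N}e^{-w}$ on the first is at most $2^{-29N}e^{9N}$ times its minimum on the second. Moreover,
\[
\int_0^xQ^2\le N^2100^N\int_{2x}^{3x}Q^2.
\]
To see this, map the second interval affinely onto $[-1,1]$, so that the first becomes $[-5,-3]$. Expand $Q$ in Legendre polynomials, and use Cauchy--Schwarz with $|P_j|\le10^j$ on $[-5,-3]$.

Since $100e^92^{-29}<1/500$, we obtain
\[
\E[\psi\,\mathbf 1_{w_i<x}]\le N^2500^{-N}\,\E\psi\le\frac{\E\psi}{4N}.
\]
Hence $\E\,s_\lambda(w-x)\ge\frac12\E\psi\ge0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Put $\gamma=\eta/10$, $\tau=\tau_{\rho^\eta}-\gamma\iota$ and $\delta=\tau_{\sigma^\eta}-\tau_{\rho^\eta}$. Then
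\[
\tau(w)=\tau_{(1-\eta)\rho}(w)+\eta^{|w|}(u-\iota/10)(w).
\]
Lemma~\ref{lem:extract}, applied with $2N$ in place of $N$, shows that $\tau$ is $2N$-positive. By~\eqref{eq:rows}, we may replace $M$ by $\Pi_NM$ at a cost of $2\cdot10^{-10}$.

For $S\subseteq[n]$, define $M_S=(\id\otimes\Phi_\tau)(\cE_SM)\in\cA_S$ and $a_S=\Phi_\tau(\Pi_N^{S^c})$. By~\eqref{eq:LR} we have $0\preceq\cE_SM\preceq\Pi_N^S\otimes\Pi_N^{S^c}$, so $0\preceq M_S\preceq a_SI$. By~\eqref{eq:conv},
\[
\Phi_{\sigma^\eta}(M)-\Phi_{\rho^\eta}(M)=\sum_S(\Phi_{\gamma\iota+\delta}-\Phi_{\gamma\iota})(M_S).
\]
Apply Lemma~\ref{lem:chi} to the sequence $\gamma^{-|w|}\delta(w)$, with $p=1/k$. There are $k^{2\ell}$ words of length $\ell$, so the matching hypothesis gives $\xi\le\sum_{\ell\ge1}10^{-3\ell}$. The term indexed by $S$ therefore has modulus at most $0.04\,\gamma^{|S|}a_S$.

It remains to bound the sum of these weights. Using $2N$-positivity, the second inequality of~\eqref{eq:LR}, and~\eqref{eq:rows},
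\[
1\ge\Phi_{\rho^\eta}(\Pi_{2N})=\sum_S(\Phi_{\gamma\iota}\otimes\Phi_\tau)(\cE_S\Pi_{2N})\ge\sum_S\gamma^{|S|}\Phi_\iota(\Pi_N^S)\,a_S\ge\frac12\sum_S\gamma^{|S|}a_S.
\]
The total difference is at most $0.08+2\cdot10^{-10}$. \qed

\section{Learning the large eigenvalues without a basis}

\begin{proposition}[The large part]\label{prop:large}
For every $k$ and $0<\eta<1$ there is a constant $C$ with the following property. For every $r\ge1$ there is a POVM in $\cA_n$, with $n=Cr^2$, whose output $\widehat\alpha\succeq0$ satisfies $\Delta_r(\rho,\widehat\alpha)\le\eta$ with probability at least $0.999$, for every state $\rho$ of any dimension.
\end{proposition}

We start in a known dimension, with the reduction to pure state tomography of~\cite{PSTW25}.

\begin{lemma}[Known dimension]\label{lem:pca}
There is a universal $c_0>0$ such that, if $0<\eta<1$ and $n\ge rD/(c_0\eta^2)$, a measurement on $n$ copies of any state $\sigma$ on $\C^D$ outputs $\widehat\alpha\succeq0$ with
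\[
\Pr[\|\widehat\alpha-\sigma\|_{(r)}>\eta]\le3e^{-c_0\eta^2n}.
\]
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:purify} and condition on the purification $\psi$. Hayashi's covariant measurement~\cite{Hay98} returns a unit vector $v$ with density proportional to $|\langle v,\psi\rangle|^{2n}$. Multiply $v$ by the square root of an independent $\mathrm{Gamma}(n+D^2)$ variable. The resulting vector $z$ has density proportional to $|\langle z,\psi\rangle|^{2n}e^{-|z|^2}$. Thus $z=a\psi+G$, where $|a|^2\sim\mathrm{Gamma}(n+1)$ and $G$ is a standard complex Gaussian vector in $\psi^\perp$.

View these vectors as $D\times D$ matrices, so that $\psi\psi^*=\sigma$, and output $\widehat\alpha=zz^*/n$. With $y=\|GG^*\|_{(r)}^{1/2}$,
\[
\|\widehat\alpha-\sigma\|_{(r)}\le\Bigl|\frac{|a|^2}n-1\Bigr|+\frac{2|a|y}n+\frac{y^2}n.
\]
The function $y$ is a norm of $G$ and is $1$-Lipschitz for $\|\cdot\|_2$. By Jensen's inequality, its mean is at most its mean for a full Gaussian matrix, which is $O(\sqrt{rD})$. Gaussian and Gamma concentration give $y\le\eta\sqrt n/8$ and $\bigl||a|^2/n-1\bigr|\le\eta/4$ with the stated probability.
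\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
It suffices to achieve error $2\eta$. Put $\zeta=c_0\eta^2/20$, where we may assume $c_0\le1$. Let
\[
N=\lceil10\sqrt n\rceil,\qquad q=\lceil N/\zeta\rceil,\qquad\beta=c_1/\sqrt n,\qquad D=\lceil C_1\sqrt n\rceil.
\]
The small constant $c_1$ and the large constant $C_1$ will depend only on $k$ and $\zeta$. The ratio $n/r^2$ is chosen last.

\paragraph{The measurement.}
On $A\otimes\C^D$, apply a Haar random unitary on $\C^D$ to all copies, and then apply Lemma~\ref{lem:pca}. Its hypothesis $n\ge rkD/(c_0\eta^2)$ holds when $n/r^2$ is large. The resulting POVM lies in $\Pi_D\cA_n$. Multiply its effects by $\Pi_N$ and add a failure outcome $I-\Pi_N$. This gives a POVM in $\cA_n$, and the failure outcome is negligible by~\eqref{eq:rows}.

\paragraph{A block diagonal upper bound on $\rho$.}
Let $n_b$ be the number of eigenvalues of $\rho$ above $b$. Since $\int_0^\infty n_b\,db=1$, some $b\in[\beta e^{-k^2/\zeta^2},\beta]$ has $bn_b\le\zeta^2/k^2$. Split $\rho=\rho_>+\rho_\le$ at this eigenvalue. Let $P$ project onto the support of $\tr_A\rho_>$, and put $Q=I-P$. Then $\rank P\le kn_b=O(\sqrt n)$ and $\tr(P\rho_\le)\le kb\rank P\le\zeta^2$. Define
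\[
\alpha=\rho_>+(1+\zeta^{-1})P\rho_\le P,\qquad\omega=(1+\zeta)Q\rho_\le Q\oplus\zeta\,\omega_0,
\]
where $\omega_0$ is a maximally mixed state with $\|\omega_0\|\le\beta$.

We have $\rho_\le\preceq(1+\zeta^{-1})P\rho_\le P+(1+\zeta)Q\rho_\le Q$, and hence $\rho\preceq\alpha\oplus\omega$. Also
\[
1\le Z:=\tr\alpha+\tr\omega\le1+3\zeta,\qquad\|\omega\|\le2\beta,\qquad\omega_A\succeq\zeta I/k.
\]
The comparison state is $\sigma=(\alpha\oplus\omega_A\otimes I_q/q)/Z$. Its dimension is at most $D$ for a suitable $C_1$. When $n/r^2$ is large,
\[
\Delta_r(\rho,\sigma)\le5\zeta+r\beta+2r/q\le\eta.
\]
Let $M\preceq\Pi_N$ be the effect of the event $\Delta_r(\sigma,\widehat\alpha)>\eta$. Lemma~\ref{lem:pca} gives $\Phi_\sigma(M)\le3e^{-c_0\eta^2n}$. We must bound $\Phi_\rho(M)$.

\paragraph{Change of measure.}
Let $\bar\alpha,\bar\omega$ be the normalized operators, and put $\kappa=\bar\omega_A\succeq\zeta I/(2k)$. Let $S$ contain each index independently with probability $\tr\omega/Z$. (If $\alpha=0$, then $S=[n]$.) Put $M_S=(\id\otimes\Phi_{\bar\alpha})(\cE_SM)$, so that $0\preceq M_S\preceq\Pi_N^S$. By~\eqref{eq:conv},
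\[
\Phi_\rho(M)\le\Phi_{\alpha\oplus\omega}(M)=Z^n\,\E_S\,\Phi_{\bar\omega}(M_S),\qquad\Phi_\sigma(M)=\E_S\,\Phi_{\kappa\otimes I_q/q}(M_S).
\]
The sequence $\delta=\tau_{\bar\omega}-\iota_\kappa$ vanishes on words of length one, and $|\delta(w)|\le(2\beta/\zeta)^{|w|-1}$ otherwise. In Lemma~\ref{lem:chi} we therefore have, for small $c_1$,
\[
\xi\le\frac{2k^3n}\zeta\sum_{j\ge1}\Bigl(\frac{8k^3c_1^2}{\zeta^3}\Bigr)^j\le\zeta n.
\]
That lemma gives $\Phi_{\bar\omega}(M_S)\le2e^{\zeta n/2}\Phi_{\iota_\kappa}(M_S)^{1/2}$. The density~\eqref{eq:content} is at least $(1-\zeta)^n$ on $\Pi_N^S$, so $\Phi_{\iota_\kappa}(M_S)\le(1-\zeta)^{-n}\Phi_{\kappa\otimes I_q/q}(M_S)$. Jensen's inequality now yields
\[
\Phi_\rho(M)\le2e^{5\zeta n}\,\Phi_\sigma(M)^{1/2}\le4e^{-c_0\eta^2n/4},
\]
which is below $10^{-4}$ when $n/r^2$ is large.
\end{proof}

\section{Variance of the filtered moments}

Let $m\ge3$ be odd and put $\Lambda=m^2$. Define a polynomial $g$ of degree $3(m-1)/2$ by
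\[
g(2\sin^2\varphi)=\Bigl(\frac{\sin m\varphi}{m\sin\varphi}\Bigr)^3.
\]
The ratio being cubed is the average of $\cos2j\varphi$ over $|j|\le(m-1)/2$. It therefore lies in $[-1,1]$ and is at least $1-m^2\varphi^2/6$. It follows that, for $0\le t\le1$,
\begin{equation}\label{eq:g}
|g(t)|\le1,\qquad1-g(t)\le\Lambda t,\qquad t\,g(t)^2\le2/\Lambda.
\end{equation}
The \emph{filtered state} is $\widetilde\rho=g(\rho_B)\rho g(\rho_B)$. It satisfies $\|\widetilde\rho_B\|\le2/\Lambda$.

\begin{proposition}[Filtered moments]\label{prop:small}
For every $k$ and $0<\eta<1$ there is a constant $C_0\ge1$ with the following property. For every odd $m\ge3$, a measurement on $64\Lambda^2$ copies of any state $\rho$ outputs numbers $\widehat\tau(w)$ such that, with probability at least $1-\eta$,
\[
|\widehat\tau(w)-\tau_{\widetilde\rho}(w)|\le(C_0/\Lambda)^{|w|}\qquad\text{for all }w.
\]
\end{proposition}

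We first bound the derivative operators, then the variance of one moment, and finally combine the measurements.

\subsection{Symmetrized cycles}

Let $\Sym$ average an operator on $(A\otimes B)^{\otimes r}$ under conjugation by permutations of the $r$ copies. The next lemma adapts the cycle count in~\cite{BST26} to unequal, noncommuting factors.

\begin{lemma}[Cycle bound]\label{lem:cycle}
Let $c$ be an $r$-cycle. Suppose that operators $Y_i$ on $A\otimes B$ satisfy $\|Y_i\|_2\le y_i$ and $\|\tr_A(Y_iY_i^*)\|\le y_i^2/r$. Then
\[
\bigl\|\Sym\bigl(R_c(Y_1\otimes\cdots\otimes Y_r)\bigr)\bigr\|_2^2\le\frac{4^r}{r!}\prod_iy_i^2.
\]
\end{lemma}

\begin{proof}
Since $\Sym$ is an orthogonal projection, the left side equals
\[
\frac1{r!}\sum_{\pi\in S_r}\tr\Bigl(R_{c^{-1}\pi c\pi^{-1}}\bigotimes_iZ_i\Bigr),\qquad Z_i=\tr_A\bigl(Y_{\pi^{-1}(i)}Y_i^*\bigr).
\]
Cauchy--Schwarz gives $\|Z_i\|_1\le y_{\pi^{-1}(i)}y_i$ and $\|Z_i\|\le y_{\pi^{-1}(i)}y_i/r$. The trace factors over the cycles of $\pi'=c^{-1}\pi c\pi^{-1}$. Using the trace norm once in each cycle bounds it by $r^{\#\pi'-r}\prod_iy_i^2$, where $\#\pi'$ is the number of cycles. The map $\pi\mapsto\pi'$ is at most $r$-to-one, and
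\[
\sum_{\pi'\in S_r}r^{\#\pi'-r}=\prod_{j<r}(1+j/r)\le2^r.\qedhere
\]
\end{proof}

\subsection{The variance of one moment}

\begin{lemma}[Variance bound]\label{lem:var}
Let $|w|=\ell\le m/3$ and $n=64\Lambda^2$. The real and imaginary parts of $\tau_{\widetilde\rho}(w)$ are the means of observables on $n$ copies with standard deviation at most $(C/\Lambda)^\ell$, where $C$ is universal.
\end{lemma}

\begin{proof}
Put $h=g^2$. By cyclicity, $\tau_{\widetilde\rho}(w)=F(\rho)$, where
\[
F(\rho)=\tr\bigl(\rho_{a_1b_1}h(\rho_B)\cdots\rho_{a_\ell b_\ell}h(\rho_B)\bigr).
\]
This polynomial has degree at most $3m\ell\le\Lambda$. Write $F(\rho+H)=\sum_{r\le\Lambda}\tr(T_rH^{\otimes r})$ with $T_r$ permutation invariant. We will show that, for $r\ge1$,
\begin{equation}\label{eq:Tr}
\|T_r\sqrt\rho^{\,\otimes r}\|_2\le(C/\Lambda)^\ell\,(4\Lambda)^r/\sqrt{r!}.
\end{equation}
The adjoint $T_r^*$ is the corresponding operator for the word $(b_\ell a_\ell)\cdots(b_1a_1)$, so it obeys the same bound. Fact~\ref{fact:ES} and $\binom nr^{-1}\le r!(2/n)^r$ then bound both variances by
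\[
(C/\Lambda)^{2\ell}\sum_{r\ge1}(32\Lambda^2/n)^r\le(C/\Lambda)^{2\ell}.
\]

\paragraph{A contour for the filter.}
As $\theta$ runs over $[-\pi/2,\pi/2]$, the point $z=2\sin^2\vartheta$, with $\vartheta=\theta+i/m$, traces an ellipse around $[0,2]$. For $t=2\sin^2\varphi$ with $0\le\varphi\le\pi/4$,
\[
z-t=2\sin(\vartheta-\varphi)\sin(\vartheta+\varphi).
\]
Both sines have modulus at least $1/m$, and one of them has modulus at least $\sin\varphi$. Hence $|z-t|\ge\max\{1/\Lambda,\sqrt{t/\Lambda}\}$ for $t\in[0,1]$. With $S_z=\Lambda^{-1}(z-\rho_B)^{-1}$ and $u(z)=1+\Lambda|z|$, this gives
\begin{equation}\label{eq:res}
\|S_z\|\le1,\qquad\|S_z\sqrt{\rho_B}\|\le\Lambda^{-1/2},\qquad\|S_z\rho_B\|\le u(z)/\Lambda.
\end{equation}
Let $d\nu=\Lambda h(z)\,dz/(2\pi i)$ on the positively oriented ellipse. For small $H$, Cauchy's formula gives
\[
h(\rho_B+H_B)=\sum_{i\ge0}\Lambda^i\int S_z(H_BS_z)^i\,d\nu(z).
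\]
Put $y=m|\sin\vartheta|\ge\max\{1,m|\sin\theta|\}$. On the contour, $|h|\le Cy^{-6}$, $u\le3y^2$ and $|dz|\le C(y/m)\,d\theta$. Therefore
\begin{equation}\label{eq:nu}
\int u\,|d\nu|\le Cm\int_{-\pi/2}^{\pi/2}y^{-3}\,d\theta\le C.
\end{equation}

\paragraph{The Taylor coefficients.}
A term of degree $r$ in $F(\rho+H)$ is specified by two choices. We choose which letters become blocks of $H$, say $j$ of them, and we choose the orders $i_1+\cdots+i_\ell=r-j$ in the $\ell$ filters. There are at most $2^\ell\cdot2^{r+\ell}$ terms. Each has the form
\[
\Lambda^{r-j}\int\tr(X_1H_1\cdots X_rH_r)\,d\nu(z_1)\cdots d\nu(z_\ell).
\]
Here $H_i=\tr_A(E_iH)$, with $E_i$ a matrix unit or the identity. The operator $X_i$ is an alternating product of resolvents $S_z$ and $s_i$ blocks of $\rho$, beginning and ending with a resolvent. We have $\sum_is_i=\ell-j$.

Let $u_i$ be the product of $u(z)$ over those resolvents in $X_i$ that directly follow a block of $\rho$. By~\eqref{eq:blocks} and~\eqref{eq:res},
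\[
\|X_i\|\le\Lambda^{-s_i}u_i,\qquad\|X_i\sqrt{\rho_B}\|\le\Lambda^{-s_i-1/2}u_i.
\]
Only the first resolvent of a filter can follow a block of $\rho$, so $\prod_iu_i\le u(z_1)\cdots u(z_\ell)$.

The integrand is $\tr\bigl[R_c\bigl(\bigotimes_i(E_i\otimes X_i)\bigr)H^{\otimes r}\bigr]$ for an $r$-cycle $c$. It contributes $\Sym(R_c\bigotimes_iY_i)$ to $T_r\sqrt\rho^{\,\otimes r}$, where $Y_i=(E_i\otimes X_i)\sqrt\rho$. Since $\tr_A(Y_iY_i^*)\preceq X_i\rho_BX_i^*$ and $r\le\Lambda$, Lemma~\ref{lem:cycle} applies with $y_i=\Lambda^{-s_i}u_i$. By~\eqref{eq:nu}, each term contributes at most $C^\ell\Lambda^{r-\ell}2^r/\sqrt{r!}$. Summing over the terms proves~\eqref{eq:Tr}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:small}}

For $|w|=\ell>m/3$, output $\widehat\tau(w)=0$. By~\eqref{eq:blocks} and $\Lambda<9\ell^2$, the error is at most $(2/\Lambda)^{\ell-1}\le(C/\Lambda)^\ell$.

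For shorter words, take the observables of Lemma~\ref{lem:var}, all on the same copies. Put $L=100k^2/\eta$. For each observable, partition the real line into intervals of length $(CL/\Lambda)^\ell$, with an independent uniformly random shift. Measure the observables one after another, recording only the interval that contains the outcome, and report its midpoint.

Suppose that one observable $O$ were measured alone. Averaged over the shift, its outcome and its mean lie in different intervals with probability at most $\E|O-\E O|/(CL/\Lambda)^\ell\le L^{-\ell}$. Apply Fact~\ref{fact:union} to the spectral projectors of the intervals that contain the means. All of these intervals are returned except with probability $4\sum_{\ell\ge1}2k^{2\ell}L^{-\ell}\le\eta$. \qed

\section{Algorithm and analysis}

\subsection{Cutting a state at a threshold}

For $\rho\succeq0$, let $t_i$ be the nonzero eigenvalues of $\rho_B$. We measure the mass near a threshold $b>0$ by
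\[
\mu_\rho(b)=\sum_it_i\min\{t_i/b,\,b/t_i\}^{1/2}.
\]
Summing two geometric series gives
\begin{equation}\label{eq:mu}
\sum_{j\in\mathbb Z}\mu_\rho(9^jb)\le3\tr\rho.
\end{equation}

\begin{lemma}[Cutting]\label{lem:cut}
Let $P$ project onto the eigenvalues of $\rho_B$ above $b$, and put $Q=I-P$ and $\mu=\mu_\rho(b)$. Then
\[
b\rank P\le\mu,\qquad\|Q\rho Q\|\le kb,\qquad\|\rho-P\rho P-Q\rho Q\|_1\le2k\mu.
\]
If $\rho$ is a state and $b=1/\Lambda$, then also $\|\widetilde\rho-Q\rho Q\|_1\le3\sqrt\mu$.
\end{lemma}

\begin{proof}
The first bound is immediate, and the second follows from~\eqref{eq:blocks}. For an eigenvector $|i\rangle$ of $\rho_B$, the operator $|i\rangle\langle i|\sqrt\rho$ has rank at most $k$ and Hilbert--Schmidt norm $\sqrt{t_i}$. Hence
\[
\|P\rho Q\|_1\le\|P\sqrt\rho\|_1\|\sqrt\rho\,Q\|\le\sum_{t_i>b}\sqrt{kt_i}\cdot\sqrt{kb}\le k\mu.
\]
Finally,~\eqref{eq:g} gives $\sum_it_i(g(t_i)-\mathbf 1_{t_i\le b})^2\le2\mu$, and we apply~\eqref{eq:filter-diff}.
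\end{proof}

\subsection{The algorithm}

Given $k$ and $\eps$, choose $\eta=\eps/24$ and an integer $J$ with $36k^2/J+3\sqrt{6/J}\le\eps/8$. Let $C_0$ be the constant of Proposition~\ref{prop:small} for failure probability $1/(1000J)$. Let $\Lambda_1$ be the least power of $9$ that is at least $16k^2C_0\sqrt n/\eps$. Put $\Lambda_j=9^{j-1}\Lambda_1$ and $r=2k\Lambda_J$.

\begin{algorithm}[Noncommutative moment matching]\label{alg}
The input is $n$, $d$, and copies of $\rho\in\cD_d$.
\begin{enumerate}
\item \textbf{Learn the large part.} Run Proposition~\ref{prop:large} with $r$ and $\eta$, obtaining $\widehat\alpha$.
\item \textbf{Estimate moments.} For $j=1,\dots,J$, run Proposition~\ref{prop:small} on fresh copies with $\Lambda=\Lambda_j$, obtaining $\widehat\tau_j$.
\item \textbf{Reconstruct.} Call $\sigma\in\cD_d$ \emph{consistent} if $\Delta_r(\sigma,\widehat\alpha)\le\eta$ and, for every $j$ and $w$, the moment at $w$ of $\sigma$ filtered at $\Lambda_j$ is within $(C_0/\Lambda_j)^{|w|}$ of $\widehat\tau_j(w)$. Output a consistent state $\widehat\rho$, or an arbitrary state if there is none.
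\end{enumerate}
\end{algorithm}

\begin{proposition}[Consistent states are nearly matched]\label{prop:upper}
Algorithm~\ref{alg} uses at most $Cn$ copies, where $C$ depends only on $k$ and $\eps$. With probability at least $0.99$, there are $n$-matched states $\rho',\rho''$ of dimension at most $d+C\sqrt n$ with
\[
\Delta(\rho,\rho')\le\eps,\qquad\Delta(\widehat\rho,\rho'')\le\eps.
\]
They have the form $\rho'=\alpha\oplus x$ and $\rho''=\alpha\oplus y$, where $x,y$ have dimension at most $d+1$ and $\|x_B\|,\|y_B\|\le n^{-1/2}$.
\end{proposition}

\begin{proof}
The number of copies is $O(r^2)+\sum_j64\Lambda_j^2=O(n)$. With probability at least $0.99$, the true state is consistent, and then so is $\sigma=\widehat\rho$. By~\eqref{eq:mu}, some threshold $b=1/\Lambda_j$ has $\mu:=\mu_\rho(b)+\mu_\sigma(b)\le6/J$. Let $P,P'$ be the projectors of Lemma~\ref{lem:cut} for $\rho,\sigma$, and let tildes denote filtering at $\Lambda_j$.

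\paragraph{The large parts agree.}
Since $\Delta_r(\rho,\sigma)\le2\eta$, we may rotate $\sigma$ so that $\|\rho-\sigma\|_{(r)}\le3\eta$. Put $\alpha=P\rho P$ and $\alpha'=P'\sigma P'$. Their difference has rank at most $r'=k(\rank P+\rank P')$, and $r'\le\min\{r,k\mu/b\}$. Lemma~\ref{lem:cut} gives
\[
\|\alpha-\alpha'\|_1=\|\alpha-\alpha'\|_{(r')}\le3\eta+2k\mu+2r'kb\le3\eta+4k^2\mu.
\]
By the same lemma, both $\Delta(\rho,\alpha\oplus\widetilde\rho)$ and $\Delta(\sigma,\alpha\oplus\widetilde\sigma)$ are at most $3\eta+6k^2\mu+3\sqrt\mu\le\eps/4$.

\paragraph{The small parts are matched.}
Consistency gives $|\tau_{\widetilde\rho}(w)-\tau_{\widetilde\sigma}(w)|\le2(C_0b)^{|w|}$. In particular, $\delta=\widetilde\rho_A-\widetilde\sigma_A$ satisfies $\|\delta\|_1\le s:=2k^2C_0b$, and $s\le\eps/(8\sqrt n)$. Append one dimension to $\widetilde\rho$ carrying the negative part $\delta_-$, and one to $\widetilde\sigma$ carrying the positive part $\delta_+$. Each padding changes the moment at $w$ by at most $s^{|w|}$.

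The two direct sums with $\alpha$ now have the same marginal on $A$. Their common trace is within $3\eps/8$ of one. Dividing by it gives states $\rho',\rho''$ within $\eps$ of $\rho,\sigma$. Their moments differ by at most $2^{|w|}\cdot4s^{|w|}\le n^{-|w|/2}$, and their small parts have marginals of norm at most $2s\le n^{-1/2}$. The dimension is at most $\rank P+d+1\le d+\Lambda_J+1$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:specht} and Theorems~\ref{thm:char} and~\ref{thm:univ}}

\begin{proof}[Proof of Corollary~\ref{cor:specht}]
Fix a small $\eta$, and take the POVM of Proposition~\ref{prop:large} with $r=2kd$. It uses $n=O(d^2)$ copies, so Proposition~\ref{prop:lower} applies to $\rho$ and $\sigma$ when $C$ is large. The event $\Delta_r(\rho^\eta,\widehat\alpha)\le\eta$ has probability at least $0.999$ under $\rho^\eta$, and hence at least $0.899$ under $\sigma^\eta$. It therefore intersects the event $\Delta_r(\sigma^\eta,\widehat\alpha)\le\eta$. Since $\Delta(\rho,\rho^\eta)\le2\eta$, and likewise for $\sigma$, we get $\Delta_r(\rho,\sigma)\le6\eta$. The differences involved have rank at most $r$, so $\Delta(\rho,\sigma)\le6\eta$.

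Take isometries with $\|V\rho V^*-W\sigma W^*\|_1\le7\eta$, and let $T=W^*V=U|T|$. Then $\|T\rho T^*-\sigma\|_1\le7\eta$, so $\tr((I-|T|^2)\rho_B)\le7\eta$. The gentle measurement lemma gives $\|U\rho U^*-\sigma\|_1\le7\eta+2\sqrt{7\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
For the first inequality, run Algorithm~\ref{alg} with accuracy $\eps/2$. If the extra dimension $C\sqrt n$ in Proposition~\ref{prop:upper} is at most $\eps d$, then with probability at least $0.99$,
\begin{equation}\label{eq:plugin}
\dist(f(\widehat\rho),f(\rho))\le\gap_f(n,(1+\eps)d)+\eps\qquad\text{for all }f.
\end{equation}
Otherwise $d^2=O(n)$. In that case tomography~\cite{OW16,HHJ17} gives $\|\widehat\rho-\rho\|_1\le\eps$ from $O(n)$ copies, and~\eqref{eq:plugin} holds again.

For the second inequality, let $\rho,\sigma\in\cD_d$ be $Cn$-matched, and put $q=60\lceil10\sqrt n\rceil$. If $q>\eps d$, then $d^2=O(n)$, and Corollary~\ref{cor:specht} gives $\Delta(\rho,\sigma)\le\eps$ for large $C$.

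Otherwise take $\eta=\eps/4$, so that $\rho^\eta,\sigma^\eta\in\cD_{(1+\eps)d}$. Consider an $n$-copy estimator with error $\delta$ on this set. Applying a Haar random unitary first preserves its guarantee and makes its effects invariant. If $\dist(f(\rho^\eta),f(\sigma^\eta))>2\delta$, then the event that its output is within $\delta$ of $f(\rho^\eta)$ has probabilities differing by at least $1/3$ under the two states. This contradicts Proposition~\ref{prop:lower}. Hence $\dist(f(\rho),f(\sigma))\le2\delta+4\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Let $C$ be the constant of Theorem~\ref{thm:char} for accuracy $\eps/3$. Apply~\eqref{eq:plugin} with $Cn$ and $\eps/3$, and then apply the second inequality of Theorem~\ref{thm:char}. Finally, $(1+\eps/3)^2\le1+\eps$.
\end{proof}

\begin{remark}[Tuples]\label{rem:tuples}
Suppose all states are required to be block diagonal in $A$ with marginal $I/k$. The map $\rho\mapsto\rho^\eta$ preserves this class. In Algorithm~\ref{alg}, we search within the class, and the operators $\alpha,x,y$ are then block diagonal. Before normalizing, append one more dimension to $\alpha$ that makes the common marginal on $A$ a multiple of the identity. This needs weight $O(k\eps)$, so the same proofs apply after rescaling $\eps$.
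\end{remark}

\section{Applications}\label{sec:apps}

\subsection{Additive properties}

The proof approximates $f$ by a trace polynomial of logarithmic degree. It uses the improved accuracy of polynomial approximation near an endpoint, as in~\cite{BST26}, at several scales, as in~\cite{CGW26b}.

\begin{proof}[Proof of Corollary~\ref{cor:additive}]
We may assume $d$ is large. Run Algorithm~\ref{alg} with $n=\lceil C_2d^2/\log^4d\rceil$, and put $b=n^{-1/2}$. By Proposition~\ref{prop:upper}, (a) and (b), it suffices to show that $|f(x)-f(y)|=O(\eps)$ under the following conditions. The operators $x,y\succeq0$ have trace at most one and dimension at most $d+1$, their marginals satisfy $\|x_B\|,\|y_B\|\le b$, and $|\tau_x(w)-\tau_y(w)|\le b^{|w|}$ for all $w$. Constants below may depend on $f$, $k$ and $\eps$.

\paragraph{Splitting into scales.}
Fix a large integer $J$. By~\eqref{eq:mu}, there is $b_0\in[9^{-J}/(Jd),\,1/(Jd)]$ such that the thresholds $b_i=9^{Ji}b_0$ satisfy
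\[
\sum_{i\ge0}\bigl(\mu_x(b_i)+\mu_y(b_i)\bigr)\le6/J.
\]
Let $i\ge1$ range up to the first index with $b_i\ge b$. Let $Q_i$ project onto the eigenvalues of $x_B$ in $(b_{i-1},b_i]$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(9^{-J},1)$ and equal to one on $[2\cdot9^{-J},1/2]$. Put $x_i=\chi(x_B/b_i)\,x\,\chi(x_B/b_i)$.

The pinchings at the thresholds commute and contract the trace norm, so their errors from Lemma~\ref{lem:cut} add up to $O(k/J)$. The mass below $b_0$ is at most $2/J$. The mass within a factor $2$ of some threshold is $O(1/J)$, so~\eqref{eq:filter-diff} and Cauchy--Schwarz give $\sum_i\|Q_ixQ_i-x_i\|_1=O(J^{-1/2})$. By (a) and (b), we can fix $J$ so that $|f(x)-\sum_if(x_i)|\le\eps$.

Take $p$ from (c) with $\eta=\eps9^{-J}/2$. Evaluating at zero shows that its constant term has modulus at most $\eta$, so we drop that term and double $\eta$. The marginal of $x_i$ has norm at most $b_i$ and rank at most $9^J\tr(Q_ix)/b_i$. Hence
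\[
\Bigl|f(x)-\sum_ib_i\tr p(x_i/b_i)\Bigr|\le2\eps.
\]

\paragraph{Replacing the cutoffs by polynomials.}
Let $K=\lfloor c\log d\rfloor$ and $\theta=bd/K^2$. For any fixed $c$, we can make $\theta\le1$ as small as we like by increasing $C_2$.

The odd function $s\mapsto s\chi(bs^2/b_i)$ on $[-1,1]$ has second derivative $O(\sqrt{b/b_i})$. By Jackson's theorem, it is within $O(\sqrt{b/b_i}/K^2)$ of an odd polynomial $s\,\pi_i(s^2)$ of degree at most $K$. Thus, for $0\le t\le b$,
\[
\sqrt t\,|\pi_i(t/b)-\chi(t/b_i)|\le e_i:=\frac{C\theta}{d\sqrt{b_i}}.
\]
The $b_i$ grow geometrically from $\Theta(1/d)$. So for small $\theta$ we have $e_i\le\sqrt{b_i}$ and $\sum_ie_i\sqrt d=O(\theta)$.

Put $x_i'=\pi_i(x_B/b)\,x\,\pi_i(x_B/b)$. Its marginal has norm at most $4b_i$, and~\eqref{eq:filter-diff} gives $\sum_i\|x_i'-x_i\|_1=O(\theta)$. On operators of bounded norm, $\tr p$ is Lipschitz in trace norm with a constant independent of the dimension. For small $\theta$, therefore,
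\[
\Bigl|f(x)-\sum_ib_i\tr p(x_i'/b_i)\Bigr|\le3\eps.
\]

\paragraph{Comparing moments.}
The last sum equals $b\tr\mathcal P(x/b)$ for a polynomial $\mathcal P$ without constant term, and the same $\mathcal P$ approximates $f(y)$. The polynomials $s\,\pi_i(s^2)$ are bounded on $[-1,1]$, so their coefficients have total modulus $e^{O(K)}$. Also $b/b_0=O(K^2)$. Hence the coefficients of $\mathcal P$ have total modulus at most $C_3^K$, with $C_3\ge2$ independent of $c$ and $C_2$.

Corresponding moments of $x/b$ and $y/b$ differ by at most one. Taking $c=1/(2\log C_3)$ gives
\[
|f(x)-f(y)|\le6\eps+bC_3^K\le6\eps+K^2/\sqrt d\le7\eps.\qedhere
\]
\end{proof}

The conditional entropy $-\tr(x\log x)+\tr(x_B\log x_B)$ and the fidelity $\|\sqrt{x_{11}}\sqrt{x_{22}}\|_1$ clearly satisfy (a). They satisfy (b) by the Alicki--Fannes~\cite{AF04} and Powers--St\o rmer inequalities, respectively, and (c) by the Weierstrass theorem.

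For games, fix finite-dimensional spaces $X,Y$ and a Hermiticity-preserving linear map $\Gamma$ from operators on $A$ to operators on $X\otimes Y$. Put $G=(\Gamma\otimes\id)(x)$ and
\[
f_\Gamma(x)=\max\{\tr(MG):M\succeq0,\ \tr_XM=I_{YB}\}=\min\{\tr Z:I_X\otimes Z\succeq G\}.
\]
This is the best payoff of a player who holds $B$, receives a question $Y$, and returns an answer $X$. Special cases include $2^{-H_{\min}(A|B)}$~\cite{KRS09} and the trace norm of the partial transpose on $A$.

\begin{lemma}[Game values]
For fixed $\Gamma$, the function $f_\Gamma$ satisfies (a)--(c).
\end{lemma}

\begin{proof}
Let $a=\dim X$. Property (a) follows by pinching $M$, and (b) holds because $\|M\|\le a$. For (c), assume $\|x_B\|\le1$, so that $\|G\|=O(1)$. For $\nu>0$ define
\[
\Psi(Z)=\tr Z+\frac1{2\nu}\|E\|_2^2,\qquad E=(G-I_X\otimes Z)_+.
\]
The operator $Z+a\tr_XE$ is feasible for the minimum, so $f_\Gamma(x)\le\Psi(Z)+O(\nu\dim B)$ for every Hermitian $Z$. An optimal $Z^\star$ has $\Psi(Z^\star)=f_\Gamma(x)$. By complementary slackness $Z^\star=\tr_X(GM^\star)$ for an optimal $M^\star$, so $\|Z^\star\|=O(1)$.

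The function $\Psi$ is convex, and its gradient $I-\nu^{-1}\tr_XE$ is $(a/\nu)$-Lipschitz. After $T$ steps of gradient descent from $Z_0=0$,
\[
\Psi(Z_T)\le\Psi(Z^\star)+\frac a{2\nu T}\|Z^\star\|_2^2.
\]
Thus $|\Psi(Z_T)-f_\Gamma(x)|\le\frac12\eta\dim B$ for suitable $\nu,T$ that do not depend on $B$. Now $\Psi(Z_T)$ is the trace of an expression built from the blocks of $x$ by finitely many algebraic operations and positive parts. All intermediate operator norms are bounded independently of $B$. Replacing each positive part by a sufficiently accurate polynomial proves (c).
\end{proof}

\subsection{Conversion to a known target}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
We use a packing of Pisier~\cite[Theorem~1.3]{Pis14}. There are an even $k$ and a $\beta>0$ such that, for every $D$, some set of at least $e^{\beta D^2}$ tuples $U=(U_1,\dots,U_{k/2})$ of $D\times D$ unitaries satisfies $\|\sum_jU_j\otimes\overline V_j\|\le k/4$ for all distinct members $U,V$. Take $D=\lceil d^\gamma\rceil$, and define
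\[
\Pi_U=\bigoplus_{j=1}^{k/2}\frac12\begin{pmatrix}I&U_j\\U_j^*&I\end{pmatrix},\qquad\sigma_U=\frac2{kD}\Pi_U.
\]
Here the sum is taken in $A$, and $\Pi_U$ is a projector.

For a channel $\mathcal N$ with normalized Choi state $J_{\mathcal N}$, and for $U\ne V$,
\[
\tr\bigl(\Pi_V(\id\otimes\mathcal N)(\sigma_U)\bigr)=\frac12+\frac1k\operatorname{Re}\tr\Bigl(J_{\mathcal N}\sum_jU_j^{\mathsf T}\otimes V_j^*\Bigr)\le\frac34.
\]
So $f_{\sigma_V}(\sigma_U)\ge1/2$, while $f_{\sigma_V}(\sigma_V)=0$. These values do not change when we replace $\sigma_U$ by $\rho_U=\sigma_U\otimes I_L/L$, where $L=\lfloor d/(2D)\rfloor$. The states $\rho_U$ have dimension $d'\in[d/4,d/2]$, and $|\tau_{\rho_U}(w)|\le(d')^{1-|w|}$.

At most $2D$ words have length at most $K=\lfloor\log D/(2\log k)\rfloor$. For each of them, divide the range of the moment into $O(d^2)$ cells of diameter $(d')^{-|w|}$. For large $d$ we have $(Cd^2)^{2D}<e^{\beta D^2}$, so two distinct tuples $U,V$ occupy the same cell for every such word. For $|w|>K$ we have $d\le k^{2|w|/\gamma}$, and so
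\[
|\tau_{\rho_U}(w)-\tau_{\rho_V}(w)|\le2d\,(4/d)^{|w|}\le(8k^{2/\gamma}/d)^{|w|}.
\]
Hence $\rho_U$ and $\rho_V$ are $\Omega_\gamma(d^2)$-matched. The property $f=f_{\sigma_V}$ is Lipschitz and symmetric, and it differs by at least $1/2$ on this pair. Theorem~\ref{thm:char} with $\eps=0.1$ gives $\err_f(n,d)\ge0.2$ for $n\le c_\gamma d^2$.
\end{proof}

\begin{thebibliography}{PSTW26}\small
\bibitem[ADOS17]{ADOS17} J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. ICML, 2017.
\bibitem[AF04]{AF04} R. Alicki and M. Fannes. Continuity of quantum conditional information. \emph{J. Phys. A} 37, 2004.
\bibitem[BST26]{BST26} A. Bakshi, A. V. Singh, and X. Tan. Optimal spectrum estimation. arXiv:2609.30171.
\bibitem[CGW26a]{CGW26a} Z. Chen, M. Gao, and Q. Wang. Optimal von Neumann entropy estimation. arXiv:2608.11151.
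\bibitem[CGW26b]{CGW26b} Z. Chen, M. Gao, and Q. Wang. Optimal trace distance estimation. arXiv:2611.32530.
\bibitem[FOW26]{FOW26} M. Fanizza, R. O'Donnell, and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
\bibitem[Gao15]{Gao15} J. Gao. Quantum union bounds for sequential projective measurements. \emph{Phys. Rev. A} 92, 2015.
\bibitem[GB10]{GB10} M. Gu\c t\u a and C. Butucea. Quantum U-statistics. \emph{J. Math. Phys.} 51, 2010.
\bibitem[Hay98]{Hay98} M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. \emph{J. Phys. A} 31, 1998.
\bibitem[HHJ+17]{HHJ17} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory} 63, 2017.
\bibitem[KRS09]{KRS09} R. K\"onig, R. Renner, and C. Schaffner. The operational meaning of min- and max-entropy. \emph{IEEE Trans. Inf. Theory} 55, 2009.
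\bibitem[LJ26]{LJ26} G. J. Lee and S. Jo. Fidelity estimation to a known quantum state is nearly quadratic in the smaller rank. arXiv:2608.01770.
\bibitem[LT26]{LT26} A. Lowe and X. Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592.
\bibitem[Mac95]{Mac95} I. G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. Oxford University Press, 1995.
\bibitem[OW16]{OW16} R. O'Donnell and J. Wright. Efficient quantum tomography. STOC, 2016.
\bibitem[OW21]{OW21} R. O'Donnell and J. Wright. Quantum spectrum testing. \emph{Comm. Math. Phys.} 387, 2021.
\bibitem[PFMO25]{PFMO25} G. De Palma, M. Fanizza, C. Mowry, and R. O'Donnell. Non-iid hypothesis testing: from classical to quantum. arXiv:2510.06147.
\bibitem[Pis14]{Pis14} G. Pisier. Quantum expanders and geometry of operator spaces. \emph{J. Eur. Math. Soc.} 16, 2014. arXiv:1209.2059.
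\bibitem[PSTW25]{PSTW25} A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.
\bibitem[PSTW26]{PSTW26} A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. The Keyl--Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.
\bibitem[PTTW26]{PTTW26} A. Pelecanos, X. Tan, E. Tang, and J. Wright. Beating full state tomography for unentangled spectrum estimation. SODA, 2026.
\bibitem[Spe40]{Spe40} W. Specht. Zur Theorie der Matrizen II. \emph{Jahresber. Deutsch. Math.-Verein.} 50, 1940.
\bibitem[TWZ25]{TWZ25} E. Tang, J. Wright, and M. Zhandry. Conjugate queries can help. arXiv:2510.07622.
\bibitem[Val11]{Val11} P. Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.} 40, 2011.
\bibitem[VV11]{VV11} G. Valiant and P. Valiant. The power of linear estimators. FOCS, 2011.
\bibitem[Wan26]{Wan26} Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
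\end{thebibliography}

\end{document}
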